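# The Mean-Normalized Radon Cumulative Distribution Transform Determines Generic Images up to Affine Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max- and mean-normalized Radon cumulative distribution transforms reduce an image to one monotone function of one variable. Their separability guarantees assume that different templates have different features. We show that the two normalizations behave in opposite ways with respect to this assumption. In every dimension $d\ge 2$, the mean-normalized transform determines a Baire-generic probability measure up to affine transformations, among all non-degenerate measures with finite second moment. The same holds for digital images, modelled as weighted grid points, whose gray values avoid finitely many explicit hyperplanes. After whitening, the feature distance from almost every digital image to an arbitrary measure is equivalent to the Wasserstein distance of their affine classes. For generic templates, linear separability holds for every bound on the condition numbers of the affine transformations. In contrast, a generic measure shares its max-normalized transform with a continuum of other affine classes.

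## 1. Introduction

When only a few samples per class are available, as for historical watermarks, a classifier depends on features with built-in invariances. The Radon cumulative distribution transform (R-CDT) of Kolouri, Park and Rohde [10] represents an image by the quantile functions of its projections. It is injective, and it maps classes generated by translations and dilations to convex sets.

To treat all affine transformations, Beckmann, Beinert and Bresch standardize each quantile function and then aggregate over the directions. The maximum gives the affinely invariant mNR-CDT [2]. The mean gives the aNR-CDT [3], which is stable in the Wasserstein-2 distance and separates classes generated by sufficiently well-conditioned matrices. Other aggregations and higher dimensions are treated in [4]. These separation theorems assume that the templates have different features, so their scope depends on how much the aggregation forgets. Sonis, Bresch and Kutyniok [12] found two inequivalent measures with the same mNR-CDT. They restore injectivity by keeping the whole R-CDT of the whitened measure and optimizing over the orthogonal group for each pair of images.

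A function of one variable seems too small to determine a function of $d$ variables. Our main result, Theorem 4.3, shows that the aNR-CDT $\mathcal N_{\mathrm a}$ nevertheless satisfies
$$
\mathcal N_{\mathrm a}[\nu]=\mathcal N_{\mathrm a}[\mu]\quad\Longrightarrow\quad \nu \text{ is an affine image of } \mu
$$
for a generic measure $\mu$ and *every* non-degenerate measure $\nu$ with finite second moment. It also holds for almost every digital image $\mu$ on a connected figure, with no assumption that $\nu$ is discrete. Theorem 4.5 uses this to remove the smallness condition on the matrices in [3, §4.2]. Theorem 4.7 shows that, after whitening, the feature distance to almost every digital image is equivalent to the Wasserstein distance of affine classes, and hence to the orbit metric of [12]. Theorem 4.8 gives constants polynomial in the number of pixels for images on a common grid. For the mNR-CDT, injectivity fails generically (Theorem 4.2).

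Generic uniqueness from a one-dimensional summary is known for point configurations and their distances [5], and for convex polygons and their chord lengths [17]. Tomography with unknown angles [1, 9] recovers generic objects, but it has access to the individual projections. Our proofs borrow three classical ideas: Crofton's formula as a decomposition of distances into cuts [8], Freiman isomorphisms [13], and Baire category arguments in tomography [16]. The new step is a rigidity theorem for the masses of half-spaces, which we derive from the Sylvester–Gallai theorem.

Section 2 fixes the notation. Section 3 studies weighted averages of the R-CDT and proves the rigidity theorem. The mNR-CDT is treated in Section 4.1 and the aNR-CDT in Section 4.2. Section 5 discusses limitations.

## 2. Preliminaries

Let $d\ge2$, and let $u$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. We write $\mathcal P_2^*$ for the probability measures on $\mathbb R^d$ with finite second moment and invertible covariance. This set is open in the complete Wasserstein space $(\mathcal P_2,W_2)$. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal P_2^*$. The *affine class* $[\mu]$ consists of all measures $(A\cdot+y)_\#\mu$ with $A\in\mathrm{GL}(d)$ and $y\in\mathbb R^d$.

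The reference measure $\rho$ is uniform on $(0,1)$, and $\|\cdot\|_\rho$ is the norm of $L^2(0,1)$. With the half-spaces $H_{s,\theta}=\{x\mid\langle x,\theta\rangle\le s\}$, the R-CDT is
$$
\widehat{\mathcal R}_\theta[\mu](t)=\inf\{s\mid \mu(H_{s,\theta})>t\},\qquad t\in(0,1).
$$
It satisfies $\|\widehat{\mathcal R}_\theta[\mu]-\widehat{\mathcal R}_\theta[\nu]\|_\rho\le W_2(\mu,\nu)$. Following [2, 3], we set
$$
\mathcal N_\theta[\mu]=\frac{\widehat{\mathcal R}_\theta[\mu]-\operatorname{mean}(\widehat{\mathcal R}_\theta[\mu])}{\operatorname{std}(\widehat{\mathcal R}_\theta[\mu])},\qquad
\mathcal N_{\mathrm m}[\mu]=\sup_{\theta\in\mathbb S}\mathcal N_\theta[\mu],\qquad
\mathcal N_{\mathrm a}[\mu]=\int_{\mathbb S}\mathcal N_\theta[\mu]\,\mathrm du(\theta).
$$

If $\mu$ has mean $m$ and covariance $\Sigma$, its *whitening* is $\mathcal W\mu=(\Sigma^{-1/2}(\cdot-m))_\#\mu$. Whitening is continuous in $W_2$. Two measures are affinely equivalent exactly when their whitenings differ by an orthogonal map, cf. [12]. Hence
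$$
D(\mu,\nu)=\min_{Q\in \mathrm O(d)}W_2(\mathcal W\mu,Q_\#\mathcal W\nu)
$$
is a metric on affine classes, and the *whitened aNR-CDT* $\mathcal N_{\mathrm w}[\mu]=\mathcal N_{\mathrm a}[\mathcal W\mu]$ is affinely invariant.

A *cut* of a finite set $Y\subset\mathbb R^d$ is a set $Y\cap H_{s,\theta}$, and $\mathcal C(Y)$ denotes the set of cuts. Every cut arises from an open set of parameters $(s,\theta)$, and its complement is a cut. Sweeping a generic hyperplane shows that every cut is reached from $\emptyset$ by a chain of cuts that adds one point at a time. In particular, the indicator vectors $\mathbf 1_B$, $B\in\mathcal C(Y)$, span $\mathbb R^Y$. We use three classical facts.

- *Sylvester–Gallai* [6]: if $Y$ is not collinear, some line contains exactly two points of $Y$.
- *Radon* [11]: every set of $d+2$ points has a subset that is not a cut.
- *Schläfli–Cover* [7]: a set of $n$ points has at most $2\sum_{k\le d}\binom{n-1}{k}\le 2n^d$ cuts.

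## 3. Averaged Radon Cumulative Distribution Transform

For $\kappa\ge1$, let $\Omega_\kappa\subset L^\infty(\mathbb S)$ be the convex, weak-\* compact set of even functions with values in $[1/\kappa,\kappa]$. A *weight* is an element of some $\Omega_\kappa$. For a weight $\omega$, define
$$
\mathcal A_\omega[\mu](t)=\int_{\mathbb S}\widehat{\mathcal R}_\theta[\mu](t)\,\omega(\theta)\,\mathrm du(\theta).
$$
This function is non-decreasing and right-continuous, and
$$
\|\mathcal A_\omega[\mu]-\mathcal A_\omega[\nu]\|_\rho\le\|\omega\|_\infty W_2(\mu,\nu).\tag{3.1}
$$
Since $\omega$ is even, the means of the projections cancel. Thus $\mathcal N_{\mathrm a}[\mu]=\mathcal A_\omega[\mu]$ for $\omega(\theta)=1/\operatorname{std}(\widehat{\mathcal R}_\theta[\mu])$, and $\mathcal N_{\mathrm w}[\mu]=\mathcal A_1[\mathcal W\mu]$. Affine transformations only change the weight.

**Lemma 3.1.** *For $\mu\in\mathcal P_2^*$, the set of all functions $\mathcal A_\omega[\mu]$ depends only on $[\mu]$. If $A$ has condition number at most $K$, then $\mathcal N_{\mathrm a}[(A\cdot+y)_\#\mu]=\mathcal A_\omega[\mu]$ for a weight with $K^{-d}\le\omega(\theta)\operatorname{std}(\widehat{\mathcal R}_\theta[\mu])\le K^d$.*

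*Proof.* With $h(\theta)=A^\top\theta/\|A^\top\theta\|$, we have
$$
\widehat{\mathcal R}_\theta[(A\cdot+y)_\#\mu]=\|A^\top\theta\|\,\widehat{\mathcal R}_{h(\theta)}[\mu]+\langle y,\theta\rangle .
$$
The measure $h_\#u$ has the even density $|\det A|^{-1}\|A^{-\top}\theta\|^{-d}\in[K^{-d},K^d]$. Both claims follow by substitution. ∎

Next we express $\mathcal A_\omega$ through the measure $\Lambda_\omega=\omega(\theta)\,\mathrm ds\,\mathrm du(\theta)$ on half-spaces and the norm $|z|_\omega=\frac12\int|\langle z,\theta\rangle|\,\omega\,\mathrm du$. For $\omega=1$, this norm is a multiple of the Euclidean norm.

**Lemma 3.2.** *For $0<t<t'<1$ and $x,x'\in\mathbb R^d$,*
$$
\mathcal A_\omega[\mu](t')-\mathcal A_\omega[\mu](t)=\Lambda_\omega\{H\mid t<\mu(H)\le t'\},\tag{3.2}
$$
$$
|x-x'|_\omega=\Lambda_\omega\{H\mid x\in H,\ x'\notin H\}.\tag{3.3}
$$

*Proof.* For fixed $\theta$, the two conditions define intervals of values $s$. Their lengths are $\widehat{\mathcal R}_\theta[\mu](t')-\widehat{\mathcal R}_\theta[\mu](t)$ and $\langle x'-x,\theta\rangle_+$. Now integrate in $\theta$. ∎

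We will also need the following continuity and compactness properties.

**Lemma 3.3.** *Let $\omega_k\in\Omega_\kappa$.*

1. *If $\omega_k\to\omega$ weak-\* and $\nu_k\to\nu$ in $W_2$, then $\mathcal A_{\omega_k}[\nu_k]\to\mathcal A_\omega[\nu]$ in $L^2$.*
2. *If the $\nu_k$ are whitened and $\mathcal A_{\omega_k}[\nu_k]$ converges in $L^2$, then a subsequence of $(\nu_k)$ converges in $W_2$ to a whitened measure.*

*Proof.* (1) By (3.1), we may replace $\nu_k$ by $\nu$. Then the convergence is pointwise and dominated by $\kappa\int|\widehat{\mathcal R}_\theta[\nu]|\,\mathrm du\in L^2$.

(2) Let $R_k$ be the decreasing rearrangement of $\|x\|$ under $\nu_k$, so that $\nu_k\{\|x\|\ge R_k(t)\}\ge t$. Put $a=u\{\theta\mid\theta_1\ge1/2\}$. Condition $\nu_k$ on $\{\|x\|\ge R_k(t)\}$. The conditional probability of $\langle x,\theta\rangle\ge R_k(t)/2$ has average at least $a$ over $\theta$. It is therefore at least $a/2$ on a set of directions of measure at least $a/2$.

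For these directions, $\widehat{\mathcal R}_\theta[\nu_k](1-at/2)\ge R_k(t)/2$. For all others, this quantile is at least $-2$ by Chebyshev's inequality. Hence
$$
\mathcal A_{\omega_k}[\nu_k](1-at/2)\ge \frac{a}{4\kappa}R_k(t)-2\kappa .
$$
So the functions $R_k^2$ are uniformly integrable, which gives relative compactness in $W_2$ [14, Thm. 7.12]. Mean and covariance pass to the limit. ∎

**Digital images.** A *block* is a translate of $\{1,2,3,4\}^d$ in $\mathbb Z^d$, and a *figure* is a non-empty finite union of blocks. The figure is *connected* if any two of these blocks are joined by a chain of them in which neighbours differ by a unit shift. Examples are the grid $\{1,\dots,N\}^d$ with $N\ge4$ and any connected drawing made with a square pen four pixels wide. We use the same words for invertible affine images of these sets.

A *digital image* on a figure $X$ with $n$ points is a probability measure
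$$
\mu_g=\sum_{x\in X}g_x\delta_x,\qquad g_x>0 .
$$
We write $g(S)=\sum_{x\in S}g_x$ and $T_g=\{g(S)\mid S\in\mathcal C(X)\}$. By (3.2), $\mathcal A_\omega[\mu_g]$ is a step function whose jumps lie exactly at $T_g\cap(0,1)$.

We call $g$ *$\gamma$-admissible* if $|\langle g,z\rangle|\ge\gamma$ for every non-zero vector of the form
$$
z=\mathbf 1_{S_1}-\mathbf 1_{S_2}-\mathbf 1_{S_3}+\mathbf 1_{S_4},\qquad S_i\in\mathcal C(X),
$$
and *admissible* if this holds for some $\gamma>0$. The masses of distinct cuts then differ by at least $\gamma$, and $g_x\ge\gamma$ for all $x$. Admissibility excludes only finitely many hyperplanes. A small random perturbation of any image achieves it with a polynomial constant.

**Proposition 3.4.** *Let $f\in[0,1]^X$ and $\sigma,\delta\in(0,1]$. Add independent noise, uniform on $[0,\sigma]$, to the entries of $f$, and normalize the sum to one. With probability at least $1-\delta$, the result is $\gamma$-admissible for $\gamma=\delta\sigma/(64n^{4d+1})$. Moreover, all but a fraction $16n^{4d}/M$ of the vectors in $\{1,\dots,M\}^X$ are admissible after normalization.*

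*Proof.* There are at most $16n^{4d}$ vectors $z$, and each has a non-zero integer entry. Condition on all other coordinates. In the first case, the unnormalized inner product has modulus less than $2n\gamma$ with probability at most $4n\gamma/\sigma$, and the normalizing sum is at most $2n$. In the second case, the inner product vanishes with probability at most $1/M$. A union bound finishes the proof. ∎

**Rigidity of half-space masses.** A finitely supported signed measure $\beta$ is *binary* if it has total mass one and $\beta(H)\in\{0,1\}$ for all half-spaces $H$. Dirac measures are binary. So is $\delta_a-\delta_b+\delta_c$ if $b$ lies between $a$ and $c$.

**Lemma 3.5.** *The atoms of a binary measure have masses $\pm1$. Its support is collinear, has odd cardinality, and determines the measure.*

*Proof.* Each mass is a difference of two half-space values, so it equals $\pm1$. Hence $\beta(H)$ is the parity of $|\operatorname{supp}\beta\cap H|$. Thus the support is odd and determines $\beta$.

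If the support is not collinear, some line contains exactly two of its points, say $a$ and $b$. Choose an affine function that vanishes at $a$, $b$ and at no other point of the support. Small perturbations of it take arbitrary signs at $a$ and $b$. So, for some $c$, the numbers
$$
c,\quad c+\beta\{a\},\quad c+\beta\{b\},\quad c+\beta\{a\}+\beta\{b\}
$$
are half-space values. Two of them differ by $2$, a contradiction. ∎

**Lemma 3.6.** *Let $\beta_1,\dots,\beta_4$ be linearly independent binary measures such that $\beta_i-\beta_j+\beta_k$ is binary whenever $i<j<k$. Then their supports lie on one line.*

*Proof.* Fix three indices, and consider the three supports together with the support of the alternating sum. By Lemma 3.5 and linear independence, these are four distinct collinear sets of odd size. Every point lies in an even number of them. In particular, they are not all singletons.

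Suppose that they do not lie on one line. Let $Z$ be one of them with at least three points, and let $L$ be its line. By parity, at most two of the four sets lie on $L$.

Assume that exactly two do, say $Z$ and $Z'$. The other two have symmetric difference $Z\triangle Z'\subset L$, which has at least two points. Each of them meets $L$ at most once. Hence they meet $L$ in two different points and coincide off $L$. Being odd, they share at least two points off $L$. They therefore span the same line, which meets $L$ twice. This is impossible.

So only $Z$ lies on $L$. Each point of $Z$ lies in one of the other three sets, and each of those meets $L$ at most once. Thus $|Z|=3$, and the other sets contain one point of $Z$ each, all different. They are not singletons, so the same argument applies to them. We have shown:

(∗) Each of the four sets has three points, no two lie on one line, any two share exactly one point, and no three share a point.

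Now let $Z_i=\operatorname{supp}\beta_i$, and suppose that the conclusion of the lemma fails. Since $Z_1\cup Z_2$ has at least two points, some triple $Z_a,Z_b,Z_c$ does not lie on one line. Let $Z_0$ be the support of its alternating sum, and let $e$ be the remaining index. By (∗), no two of $Z_a,Z_b,Z_c$ lie on one line, so (∗) also applies to every triple that contains $e$.

Hence $Z_e$ has three points, and it meets each of $Z_a,Z_b,Z_c$ in a point outside the other two. By parity, these three points form $Z_0$. So $\beta_e$ equals the alternating sum, contradicting linear independence. ∎

A map *preserves betweenness* if it sends a point on the segment between two others to a point on the segment between their images.

**Proposition 3.7.** *Let $g$ be $\gamma$-admissible on a figure $X$. Let $Y\subset\mathbb R^d$ be finite and not collinear, and let $v\in\mathbb R^Y$. Suppose that $\pi\colon\mathcal C(Y)\to\mathcal C(X)$ is surjective, that $\pi(B)\ne\pi(B')$ whenever $B\subsetneq B'$, and that*
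$$
|v(B)-g(\pi(B))|<\gamma/4\qquad\text{for all }B\in\mathcal C(Y).
$$
*Then there is a bijection $\phi\colon X\to Y$ with $\pi(B)=\phi^{-1}(B)$ for all $B$, and $\phi$ preserves betweenness.*

*Proof.* For $y\in Y$, choose a cut $B\not\ni y$ such that $B\cup\{y\}$ is a cut, and set
$$
U_y=\mathbf 1_{\pi(B\cup\{y\})}-\mathbf 1_{\pi(B)}\ne0 .
$$
Since $|\langle g,U_y\rangle-v_y|<\gamma/2$, admissibility shows that $U_y$ does not depend on $B$. It also gives $\pi(\emptyset)=\emptyset$. Summing along chains of cuts, we obtain
$$
\mathbf 1_{\pi(B)}=\sum_{y\in B}U_y .\tag{3.4}
$$

For $x\in X$, define $\beta_x=\sum_yU_y(x)\delta_y$. By (3.4), its half-space values lie in $\{0,1\}$. By surjectivity, some cut has value $1$. Its complement has non-negative value, so the total mass is $1$ and $\beta_x$ is binary. The $\beta_x$ are linearly independent, because the vectors $\mathbf 1_{\pi(B)}$ span $\mathbb R^X$. If $x'$ lies between $x$ and $x''$, then $\mathbf 1_S(x)-\mathbf 1_S(x')+\mathbf 1_S(x'')\in\{0,1\}$ for every cut $S$. Thus Lemma 3.6 applies to any four collinear points of $X$.

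Suppose that some $\beta_{x_0}$ is not a Dirac measure. Its support spans a line $L$. Let
$$
X_L=\{x\in X\mid\operatorname{supp}\beta_x\subset L\}.
$$
Apply Lemma 3.6 to the $d$ axis lines through $x_0$ in a block containing $x_0$. It shows that $X_L$ contains an affine basis $V$ of $\mathbb R^d$.

Pick $y\in Y\setminus L$ and a point $x'$ with $U_y(x')\ne0$. Then $x'\notin X_L$. Every subset $V'\subset V$ equals $\pi(B)\cap V$ for some $B$, and by (3.4) this intersection depends only on $B\cap L$. As $y\notin L$, there is an affine function that induces the cut $B\cap L$ on $Y\cap L$ and vanishes at $y$, but at no other point of $Y$. Shifting it slightly gives two cuts $B'$ and $B'\cup\{y\}$. Their images under $\pi$ both meet $V$ in $V'$, and exactly one contains $x'$. So every subset of $V\cup\{x'\}$ is a cut of this set, contradicting Radon's theorem.

Hence $\beta_x=\delta_{\phi(x)}$ for all $x$. The map $\phi$ is injective by linear independence and surjective because $U_y\neq0$. Now (3.4) reads $\pi(B)=\phi^{-1}(B)$. Finally, if $\phi(x')\notin[\phi(x),\phi(x'')]$, then a cut of $Y$ separates $\phi(x')$ from the other two points. So a cut of $X$ separates $x'$ from $x$ and $x''$, and $x'\notin[x,x'']$. ∎

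We can now compare a digital image with an arbitrary measure.

**Theorem 3.8.** *Let $g$ be admissible on a figure $X$, and let $\nu\in\mathcal P_2^*$. If $\mathcal A_{\omega'}[\nu]=\mathcal A_\omega[\mu_g]$ for some weights $\omega,\omega'$, then $\nu=\phi_\#\mu_g$ for a map $\phi\colon X\to\mathbb R^d$ that preserves betweenness and satisfies*
$$
|\phi(x)-\phi(x')|_{\omega'}=|x-x'|_\omega\qquad\text{for all }x,x'\in X.\tag{3.5}
$$

*Proof.* By (3.2), $\nu(H)\in T_g$ for almost every $H$. So almost every projection of $\nu$ has finite support. Using $d$ independent directions, we see that $\nu$ has finite support $Y$.

Comparing the jump locations gives $\{\nu(B)\mid B\in\mathcal C(Y)\}=T_g$. Define $\pi$ by $g(\pi(B))=\nu(B)$. Proposition 3.7 applies and yields $\phi$ with $\nu=\phi_\#\mu_g$.

For a cut $S\ne\emptyset,X$, the common jump at $g(S)$ has height
$$
\Lambda_\omega\{H\mid H\cap X=S\}=\Lambda_{\omega'}\{H\mid H\cap Y=\phi(S)\}.
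$$
Sum over the cuts that contain $x$ but not $x'$, and apply (3.3). ∎

## 4. Normalized Radon Cumulative Distribution Transform

### 4.1. Max-normalized R-CDT

A ball $B$ is *blind* for a whitened measure $\mu$ if every whitened measure that agrees with $\mu$ outside $B$ has the same mNR-CDT almost everywhere.

**Lemma 4.1.** *The measures whose whitening has a blind ball contain an open dense subset of $\mathcal P_2^*$.*

*Proof.* Write $G_{s,\theta}=\mathbb R^d\setminus H_{s,\theta}$. For whitened $\mu$, the function $s\mapsto\sup_\theta\mu(G_{s,\theta})$ determines $\mathcal N_{\mathrm m}[\mu]$ almost everywhere.

Let $\mu_0$ be whitened and finitely supported, with any $d$ of its atoms linearly independent. Affine images of such measures are dense. So it suffices to find open sets with the required property arbitrarily close to $\mu_0$.

Let $m$ be the largest $\mu_0$-mass of a closed half-space with $0$ on its boundary. By linear independence, a maximizer can be tilted so that all its atoms are interior. Hence there are $r>0$ and directions $\theta_1\ne\theta_2$ with $\langle\theta_1,\theta_2\rangle>3/4$ such that
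$$
\mu_0(G_{s,\theta})\le m\le\mu_0(G_{s',\theta_i})\qquad\text{for }|s|,|s'|\le2r,\ \theta\in\mathbb S,\ i=1,2.\tag{4.1}
$$

For small $\tau>0$, put $p=r\theta_1$, $a=(1-\tau)r\theta_1$ and $b=(1+\tau)r\theta_2$. Let $\lambda$ give mass $4/7$ to $a$ and $2/7$ to $b$. The remaining mass is split equally among the vertices of a simplex of diameter less than $r/8$ with $p$ in its interior. Given $\theta$, let $s=\langle p,\theta\rangle$. For sufficiently small $\delta>0$, independent of $\theta$, we have three cases.

- If $s\le r/2$, then $G_{s-\delta,\theta}$ misses a vertex, while $G_{s+\delta,\theta_1}$ contains all atoms of $\lambda$.
- If $r/2\le s\le(1-2\tau)r$, then $G_{s-\delta,\theta}$ misses $a$, while $G_{s+\delta,\theta_1}$ contains $a$.
- If $s\ge(1-2\tau)r$, then $\|\theta-\theta_1\|\le2\sqrt\tau$. So $G_{s-\delta,\theta}$ misses $a$ and $b$, while $G_{s+\delta,\theta_2}$ contains $b$.

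In each case, the chosen $\theta_i$ satisfies
$$
|\langle p,\theta_i\rangle-s|\ge\delta,\qquad \lambda(G_{s-\delta,\theta})+\tfrac1{7(d+1)}\le\lambda(G_{s+\delta,\theta_i}).\tag{4.2}
$$

Let $\mu_1=(1-\zeta)\mu_0+\zeta\lambda$, with $\zeta>0$ so small that whitening moves the atoms of $\mu_1$ by less than $\delta/2$. The gap in (4.2) is uniform in $\theta$. By (4.1) and (4.2), the whitening $\mu$ of every measure close enough to $\mu_1$ therefore satisfies
$$
\mu(G_{s-\delta/4,\theta})\le\mu(G_{s+\delta/4,\theta_i}).
$$

Let $B$ be the ball of radius $\delta/8$ about $p$. If $\partial G_{s',\theta}$ meets $B$, it follows that $\mu(G_{s',\theta}\cup B)\le\mu(G_{s',\theta_i})$, and $\partial G_{s',\theta_i}$ misses $B$. So, however the mass in $B$ is rearranged, the supremum over $\theta$ can be restricted to hyperplanes that miss $B$. Hence $B$ is blind. ∎

**Theorem 4.2.** *A generic $\mu\in\mathcal P_2^*$ shares its mNR-CDT with a continuum of distinct affine classes.*

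*Proof.* Generic measures have full support. By Lemma 4.1, we may assume that $\mu$ is whitened, has full support and has a blind ball $B$. Let $f$ be the component of $\|x\|^4$ orthogonal in $L^2(\mu|_B)$ to the polynomials of degree at most two, extended by zero. Then $f$ is bounded and non-zero.

For small $|\tau|$, the measures $(1+\tau f)\mu$ are whitened and have the same mNR-CDT. Their integrals of $\|x\|^4$ increase strictly with $\tau$. So no two of them differ by an orthogonal map. ∎

### 4.2. Mean-normalized R-CDT

We call $\mu\in\mathcal P_2^*$ *identifiable* if, for all $\nu\in\mathcal P_2^*$ and all weights $\omega,\omega'$,
$$
\mathcal A_{\omega'}[\nu]=\mathcal A_\omega[\mu]\quad\Longrightarrow\quad\nu\in[\mu].
$$
By Lemma 3.1, this is a property of $[\mu]$. It implies that the aNR-CDT of any member of $[\mu]$, and in particular $\mathcal N_{\mathrm w}[\mu]$, determines the class.

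**Theorem 4.3.**

1. *If $g$ is admissible on a figure and $\nu\in\mathcal P_2^*$, then $\mathcal N_{\mathrm w}[\nu]=\mathcal N_{\mathrm w}[\mu_g]$ if and only if $\nu\in[\mu_g]$.*
2. *If, in addition, the figure is connected, then $\mu_g$ is identifiable.*
3. *The identifiable measures form a dense $G_\delta$ subset of $\mathcal P_2^*$.*

*Proof.* (1) Suppose that the features agree, and apply Theorem 3.8 to the whitened measures with $\omega=\omega'=1$. By (3.5), $\phi$ preserves Euclidean distances, so it extends to an isometry. The converse is the invariance of $\mathcal N_{\mathrm w}$.

(2) The map $\phi$ from Theorem 3.8 preserves midpoints, by betweenness and (3.5). On a block, it is therefore affine along each axis line, so it is multi-affine. On each coordinate plane of the block, it has the form $a+bz_1+cz_2+ez_1z_2$. It is also affine along the diagonal, so $e=0$. Hence $\phi$ is affine on each block. Neighbouring blocks share an affine basis, so $\phi$ is affine on $X$. It is invertible because $\nu\in\mathcal P_2^*$.

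(3) For $j\in\mathbb N$, let $F_j$ be the set of $\mu\in\mathcal P_2^*$ for which there are $\omega,\omega'\in\Omega_j$ and a whitened $\nu$ with
$$
\mathcal A_{\omega'}[\nu]=\mathcal A_\omega[\mathcal W\mu],\qquad D(\mu,\nu)\ge1/j .
$$
By Lemma 3.1, $\bigcup_jF_j$ is the set of non-identifiable measures.

Each $F_j$ is closed. Indeed, let $\mu_k\in F_j$ converge to $\mu$, with associated $\omega_k,\omega_k',\nu_k$. After passing to a subsequence, both weights converge weak-\*. By Lemma 3.3(1), the functions $\mathcal A_{\omega'_k}[\nu_k]=\mathcal A_{\omega_k}[\mathcal W\mu_k]$ converge. By Lemma 3.3(2), we may assume that $\nu_k$ converges to a whitened measure. Both defining relations pass to the limit.

Every measure in $\mathcal P_2^*$ is a $W_2$-limit of admissible digital images on rescaled grids $\{1,\dots,N\}^d$. To see this, truncate, round to the grid and perturb the masses. By (2), these images lie in no $F_j$. So each $F_j$ is nowhere dense, and Baire's theorem applies. ∎

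*Remark 4.4.* The convex hull of $k$ independent samples from $\mu$ has expected mean width $2k\int_0^1t^{k-1}\mathcal A_1[\mu](t)\,\mathrm dt$. For generic $\mu$, this sequence of numbers therefore determines $[\mu]$ within $\mathcal P_2^*$. Vitale's characterization of distributions [15] uses the expected convex hulls themselves.

**Linear separability in aNR-CDT space.** The results in [3, §4.2] assume that the features differ and that the condition numbers lie below a threshold set by the templates. For an identifiable template, it suffices that the classes differ, and any bound on the condition numbers is allowed.

**Theorem 4.5.** *Let $\mu_0$ be identifiable, let $\nu_0\in\mathcal P_2^*\setminus[\mu_0]$, and let $K\ge1$. There is $\epsilon>0$ such that the classes*
$$
\mathbb F=\{(A\cdot+y)_\#\mu\mid\operatorname{cond}(A)\le K,\ y\in\mathbb R^d,\ W_2(\mu,\mu_0)\le\epsilon\},
$$
$$
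\mathbb G=\{(A\cdot+y)_\#\nu\mid\operatorname{cond}(A)\le K,\ y\in\mathbb R^d,\ W_2(\nu,\nu_0)\le\epsilon\}
$$
*are linearly separable with positive margin in aNR-CDT space. In particular, any finite subsets of $[\mu_0]$ and $[\nu_0]$ are linearly separable there.*

*Proof.* Near $\mu_0$ and $\nu_0$, the standard deviations of all projections are bounded above and away from zero. By Lemma 3.1 and (3.1), there is $\kappa$, independent of small $\epsilon$, such that $\mathcal N_{\mathrm a}[\mathbb F]$ and $\mathcal N_{\mathrm a}[\mathbb G]$ lie within distance $\kappa\epsilon$ of
$$
\{\mathcal A_\omega[\mu_0]\mid\omega\in\Omega_\kappa\}\qquad\text{and}\qquad\{\mathcal A_\omega[\nu_0]\mid\omega\in\Omega_\kappa\},
$$
respectively. These sets are convex, compact by Lemma 3.3, and disjoint by identifiability. The Hahn–Banach theorem separates them with a positive margin, which persists for small $\epsilon$. ∎

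**Stability of the inverse in Wasserstein space.** For a Lipschitz bound, we must exclude that a pixel splits into nearby pieces without a first-order change of the feature. For $x\in X$, let $S_\theta=\{x'\in X\mid\langle x'-x,\theta\rangle<0\}$. For generic $\theta$, both $S_\theta$ and $S_\theta\cup\{x\}$ are cuts.

**Lemma 4.6.** *Let $g$ be admissible on a figure $X$, let $x\in X$, and let $\lambda$ be a positive measure of mass $g_x$. If $g(S_\theta)+\lambda(H_{s,\theta})\in T_g$ for almost every $(s,\theta)$, then $\lambda$ is a single atom.*

*Proof.* As in Theorem 3.8, $\lambda$ has finite support $Y$. For generic $H=H_{s,\theta}$, let $\pi(H)$ be the cut of $X$ with mass $g(S_\theta)+\lambda(H)$. When $H$ crosses $y\in Y$, the vector $\mathbf 1_{\pi(H)}$ changes by some $U_y\in\{0,\pm1\}^X$ with $\langle g,U_y\rangle=\lambda\{y\}$. By admissibility, $U_y$ depends only on $y$. Therefore
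$$
\mathbf 1_{\pi(H)}=\mathbf 1_{S_\theta}+\sum_{y\in H}U_y,\qquad\sum_{y\in Y}U_y=\mathbf 1_{\{x\}}.
$$

Let $R$ consist of four points of $X$ on a line that misses $x$. Represent $y\in Y$ by $(y,1)\in\mathbb R^{d+1}$ and $x'\in R$ by $(x'-x,0)$. The conditions $y\in H$ and $x'\in S_\theta$ both say that the linear form $(\theta,-s)$ is negative on the representing vector.

Choose $e$ with $\langle x'-x,e\rangle=1$ on $R$. For large $M$, the form $\ell=(e,M)$ is positive on all representing vectors. Rescale them to points $\hat y$ and $\hat x'$ of the affine space $\{\ell=1\}$. On this space, the measures
$$
\beta_{x'}=\delta_{\hat x'}+\sum_{y\in Y}U_y(x')\,\delta_{\hat y},\qquad x'\in R,
$$
have total mass one and half-space values $\mathbf 1_{\pi(H)}(x')$. They are linearly independent because the points $\hat x'$ are distinct. By Lemma 3.6, their supports lie on the line through the points $\hat x'$. The last coordinate vanishes on this line, so the line contains no $\hat y$. Hence $U_y=0$ on $R$.

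Every $x'\ne x$ belongs to such a set $R$, because at most one axis line through $x'$ contains $x$. So $U_y=\mathbf 1_{\{x\}}$ and $\lambda\{y\}=g_x$. ∎

**Theorem 4.7.** *Let $g$ be admissible on a figure, and let all its subset sums be distinct. Then there is $c>0$ such that*
$$
c\,D(\mu_g,\nu)\le\|\mathcal N_{\mathrm w}[\mu_g]-\mathcal N_{\mathrm w}[\nu]\|_\rho\le D(\mu_g,\nu)\qquad\text{for all }\nu\in\mathcal P_2^*.
$$

The hypothesis again excludes only finitely many hyperplanes. The sliced orbit metric of [12] lies between the second and third expressions, so it is equivalent to both.

*Proof.* The upper bound follows from (3.1). For the lower bound, assume that $\mu=\mu_g$ is whitened and that $g$ is $\gamma$-admissible. Write $\mathcal A=\mathcal A_1$ and $\Lambda=\Lambda_1$.

Suppose that there are whitened $\nu_k\notin[\mu]$ with
$$
\epsilon_k:=\|\mathcal A[\nu_k]-\mathcal A[\mu]\|_\rho=o(D(\mu,\nu_k)).
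$$
Then $\epsilon_k>0$ by Theorem 4.3(1), and $\epsilon_k\to0$ because $D$ is bounded. By Lemma 3.3 and Theorem 4.3(1), we may pass to a subsequence and apply orthogonal maps so that $\nu_k\to\mu$ in $W_2$. We show that $D(\mu,\nu_k)\le C\epsilon_k$ for large $k$, which is a contradiction. All constants are independent of $k$.

*Step 1: most half-space masses are close to $T_g$.* Let
$$
E_k(\eta)=\Lambda\{H\mid\operatorname{dist}(\nu_k(H),T_g)>\eta\},\qquad\Delta_k=\mathcal A[\nu_k]-\mathcal A[\mu].
$$
The function $\mathcal A[\mu]$ is constant between consecutive points $a<b$ of $T_g$. By (3.2), this interval contributes at most $\Delta_k(b-\eta)-\Delta_k(a+\eta)$ to $E_k(\eta)$ if $2\eta<b-a$, and nothing otherwise. Hence
$$
\int\operatorname{dist}(\nu_k(H),T_g)\,\mathrm d\Lambda(H)=\int_0^1E_k\,\mathrm d\eta\le\|E_k\|_\rho\le C\epsilon_k.\tag{4.3}
$$

*Step 2: most of each pixel lies in a ball of radius $C\epsilon_k$.* Let $\alpha=\gamma/(4n)$, and let $4\delta$ be the minimal distance in $X$. Fix $x\in X$. Among the closed balls with centre within $\delta$ of $x$ and $\nu_k$-mass at least $g_x-\alpha$, choose one of minimal radius $r_k$, with centre $y_k(x)$. Weak convergence gives $r_k\to0$ and $y_k(x)\to x$.

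Suppose that $r_k/\epsilon_k\to\infty$ along a subsequence. Restrict $\nu_k$ to the ball of radius $2\delta$ about $x$, and let $\lambda_k$ be the image under $z\mapsto(z-y_k(x))/r_k$. The mass of $\lambda_k$ tends to $g_x$, and for generic $\theta$,
$$
\nu_k(y_k(x)+r_kH_{s,\theta})=g(S_\theta)+\lambda_k(H_{s,\theta})+o(1).
$$
By (4.3), the distance of the left side from $T_g$ has $\Lambda$-integral at most $C\epsilon_k/r_k\to0$. Along a subsequence, this distance tends to zero almost everywhere.

For $s<-1$, we have $\limsup\lambda_k(H_{s,\theta})\le\alpha<\gamma/2$. Thus $\lambda_k(H_{s,\theta})\to0$ for almost all such half-spaces. Finitely many of them cover the complement of a bounded set, so $(\lambda_k)$ is tight. Any weak limit satisfies the hypothesis of Lemma 4.6 and is a single atom. Then a ball of radius $r_k/2$ near $x$ has mass tending to $g_x$, contradicting minimality. So $r_k\le C\epsilon_k$.

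*Step 3: the remaining mass.* Let $Y_k=\{y_k(x)\mid x\in X\}$ and $\tilde\nu_k=\sum_xg_x\delta_{y_k(x)}$. Let $\Theta_k$ be the set of directions that order $X$ and $Y_k$ strictly and in the same way. Then $u(\Theta_k)\ge7/8$ for large $k$.

Suppose that $\theta\in\Theta_k$ and that the boundary of $H=H_{s,\theta}$ misses the balls from Step 2. Then $\tilde\nu_k(H)\in T_g$ and $|\nu_k(H)-\tilde\nu_k(H)|\le n\alpha=\gamma/4$. So this difference equals $\operatorname{dist}(\nu_k(H),T_g)$. Consequently,
$$
\Lambda\{H_{s,\theta}\mid\theta\in\Theta_k,\ |\nu_k(H_{s,\theta})-\tilde\nu_k(H_{s,\theta})|>\eta\}\le e_k(\eta):=E_k(\eta)+C\epsilon_k .
$$

By Markov's inequality, there is a set of directions of measure at least $3/4$ for which the exceptional values of $s$ have total length at most $8e_k(\eta)$. Fix such a direction. The function $s\mapsto\tilde\nu_k(H_{s,\theta})$ is constant on $n+1$ intervals. Evaluating at non-exceptional values of $s$ within $9e_k(\eta)$ of their endpoints gives
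$$
\nu_k\Big\{z\Bigm|\min_{y\in Y_k}|\langle z-y,\theta\rangle|>9e_k(\eta)\Big\}\le2(n+1)\eta .
$$

There is $c'=c'(n,d)>0$ such that, for every $z$, this minimum is at least $c'\operatorname{dist}(z,Y_k)$ on a set of directions of measure at least $3/4$. Fubini's theorem yields
$$
\nu_k\{z\mid\operatorname{dist}(z,Y_k)>9e_k(\eta)/c'\}\le4(n+1)\eta .
$$
This bounds the decreasing rearrangement of $\operatorname{dist}(\cdot,Y_k)$. With (4.3), we obtain
$$
\int\operatorname{dist}(z,Y_k)^2\,\mathrm d\nu_k(z)\le C\|e_k\|_\rho^2\le C\epsilon_k^2 .
$$
Moving all mass to the nearest point of $Y_k$ thus gives a measure $\nu_k'=\sum_xv_{k,x}\delta_{y_k(x)}$ with $W_2(\nu_k,\nu_k')\le C\epsilon_k$ and $v_k\to g$.

*Step 4: masses and positions.* By (3.1), $\|\mathcal A[\nu'_k]-\mathcal A[\mu]\|_\rho\le C\epsilon_k$. Let $S\ne\emptyset,X$ be a cut, and put $\eta=|v_k(S)-g(S)|$. For large $k$, the function $\mathcal A[\mu]$ is constant on the open interval of radius $\eta$ about $v_k(S)$. At its centre, $\mathcal A[\nu_k']$ has a jump whose height is bounded below. Hence $\eta\le C\epsilon_k^2$. It follows that $\|v_k-g\|_\infty\le C\epsilon_k^2$, and so $W_2(\nu_k,\tilde\nu_k)\le C\epsilon_k$.

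Both $\mathcal A[\tilde\nu_k]$ and $\mathcal A[\mu]$ are step functions on the fixed partition given by all subset sums of $g$. Their distance is at most $C\epsilon_k$, so their jump heights differ by at most $C\epsilon_k$. Each jump location belongs to a unique subset of $X$. Summing jumps and using (3.3), we get
$$
\big|\,\|y_k(x)-y_k(x')\|-\|x-x'\|\,\big|\le C\epsilon_k .
$$

Fix $x_0\in X$. The Gram matrices of the vectors $y_k(x)-y_k(x_0)$ and $x-x_0$ differ by at most $C\epsilon_k$. The latter vectors span $\mathbb R^d$, so polar decomposition gives an orthogonal $Q_k$ with
$$
\|y_k(x)-y_k(x_0)-Q_k(x-x_0)\|\le C\epsilon_k .
$$
Thus $\nu_k$ is within $C\epsilon_k$ of a translate of $(Q_k)_\#\mu$. Since $\nu_k$ and $\mu$ are centred, dropping the translation does not increase $W_2$. Hence $D(\mu,\nu_k)\le C\epsilon_k$. ∎

The constant in Theorem 4.7 comes from compactness. For images on a common grid there is an explicit bound, and no whitening is needed. By Proposition 3.4, it is polynomial in $n$ with high probability after a random perturbation of fixed size.

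**Theorem 4.8.** *Let $X=\{1,\dots,N\}^d$ with $N\ge4$ and $n=N^d$, and let $g$ be $\gamma$-admissible. Let $v$ be any probability vector on $X$ with $\mu_v\in\mathcal P_2^*$, and let $\nu\in[\mu_v]$. Then some symmetry $\phi$ of the cube $X$ satisfies*
$$
\|v\circ\phi-g\|_\infty\le\frac{C_d\,n^d}{\gamma}\,\|\mathcal N_{\mathrm a}[\nu]-\mathcal N_{\mathrm a}[\mu_g]\|_\rho .
$$

*Proof.* Let $S\neq\emptyset,X$ be a cut. Consider the polyhedron of pairs $(a,b)$ with $\langle a,x\rangle-b\le-1$ on $S$ and $\langle a,x\rangle-b\ge1$ on $X\setminus S$. It has a vertex, at which $\|a\|_\infty\le(d+1)!\,N^{d-1}$ by Cramer's rule. So $S$ is cut off by a hyperplane at distance at least $m=c_dN^{1-d}$ from $X$.

Changing $s$ by at most $m/3$ and $\theta$ by at most $m/(3\sqrt dN)$ preserves this cut. All standard deviations are at most $\sqrt dN$. Hence every jump of $\mathcal N_{\mathrm a}[\mu_g]$ has height at least $h=c'_dN^{-d^2}=c_d'n^{-d}$.

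Let $\epsilon$ be the feature distance. If $\epsilon/h\ge\gamma/4$, the claim is trivial, so assume the opposite. The function $\mathcal N_{\mathrm a}[\nu]$ is locally constant off $T_v$. Integrating the modulus of the difference around $t\in T_g$ gives $h\operatorname{dist}(t,T_v)\le\epsilon$. So every cut $S$ has a partner $B\in\mathcal C(X)$ with
$$
|v(B)-g(S)|\le\epsilon/h<\gamma/4 .
$$
Different cuts have different partners, so this defines a permutation of $\mathcal C(X)$. Apply Proposition 3.7 to its inverse. We obtain a permutation $\phi$ of $X$ that preserves betweenness and satisfies $\|v\circ\phi-g\|_\infty\le2\epsilon/h$.

Any $N$ collinear points of $X$ are equally spaced. So $\phi$ is affine on the axis lines and on the diagonals of the coordinate planes. As in the proof of Theorem 4.3(2), $\phi$ is affine, and hence a symmetry of the cube. ∎

*Remark 4.9.* The gray values can also be recovered without atoms. Spread each mass uniformly over a ball of radius less than $m$ about its grid point, as in a halftone print. The function $s\mapsto\mu(H_{s,\theta})$ increases strictly while the hyperplane meets the interior of a ball. So the aNR-CDT still jumps exactly at $T_g\cap(0,1)$. By the last proof, it determines an admissible $g$ among all such prints on the same grid, up to a symmetry of the cube.

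## 5. Conclusion

Averaging the normalized R-CDT over all directions preserves the affine class of a generic measure, whereas taking the maximum generically does not. After whitening, the mean is affinely invariant. Around almost every digital template, it reproduces the Wasserstein distance of affine classes up to a constant factor, without any alignment.

Three limitations remain. First, digital images are modelled here as weighted points. The results do not decide injectivity for the pixelwise constant densities used in the experiments of [3], or for smooth densities. Second, Proposition 3.4 uses of the order of $\log n$ bits per pixel and says nothing about a fixed bit depth. Third, the proofs use the exact transform, so they do not describe a coarse discretization of the quantile variable.

## References

1. S. Basu and Y. Bresler, *Uniqueness of tomography with unknown view angles*, IEEE Trans. Image Process., 9 (2000), pp. 1094–1106.
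2. M. Beckmann, R. Beinert, and J. Bresch, *Max-normalized Radon cumulative distribution transform for limited data classification*, in SSVM 2025, Lecture Notes in Comput. Sci. 15667, Springer, 2025, pp. 241–254.
3. M. Beckmann, R. Beinert, and J. Bresch, *Normalized Radon cumulative distribution transforms for invariance and robustness in optimal transport based image classification*, 2025, arXiv:2506.08761.
4. M. Beckmann, R. Beinert, and J. Bresch, *Generalizations of the normalized Radon cumulative distribution transform for limited data recognition*, 2025, arXiv:2512.08099.
5. M. Boutin and G. Kemper, *On reconstructing n-point configurations from the distribution of distances or areas*, Adv. Appl. Math., 32 (2004), pp. 709–735.
6. P. Borwein and W. O. J. Moser, *A survey of Sylvester's problem and its generalizations*, Aequationes Math., 40 (1990), pp. 111–135.
7. T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput., EC-14 (1965), pp. 326–334.
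8. M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.
9. A. B. Goncharov, *Methods of integral geometry and recovering a function with compact support from its projections in unknown directions*, Acta Appl. Math., 11 (1988), pp. 213–222.
10. S. Kolouri, S. R. Park, and G. K. Rohde, *The Radon cumulative distribution transform and its application to image classification*, IEEE Trans. Image Process., 25 (2016), pp. 920–934.
11. J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.
12. C. Sonis, J. Bresch, and G. Kutyniok, *From affine transformations to orthogonal orbits: a Radon–CDT metric on affine classes*, 2026, arXiv:2611.40043.
13. T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
14. C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
15. R. A. Vitale, *Expected convex hulls, order statistics, and Banach space probabilities*, Acta Appl. Math., 9 (1987), pp. 97–102.
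16. A. Volčič and T. Zamfirescu, *Ghosts are scarce*, J. London Math. Soc. (2), 40 (1989), pp. 171–178.
17. P. Waksman, *Plane polygons and a conjecture of Blaschke's*, Adv. Appl. Probab., 17 (1985), pp. 774–793.
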